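# A Short Proof of Consistency for Concave Penalized Estimation of Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Aragam and Zhou (2015). The theorem says that every DAG representing a Gaussian distribution is estimated, at rate $n^{-1/2}$ and with the correct edges, by a local maximizer of a concave penalized likelihood, and that the best of these maximizers corresponds to a sparsest DAG. Our proof discards the acyclicity constraint. One convexity inequality gives the rate, one use of the mean value theorem gives local optimality among all directed graphs, and counting edges gives the comparison. Two points in the original wording need care: the meaning of the curvature condition in one boundary case, and ties between sparsest DAGs. We make both precise, and show by examples that the wording is false without these qualifications.

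**Keywords:** Bayesian networks, concave penalization, directed acyclic graphs, local maximizers, Cholesky factorization

## 1. Introduction

A Gaussian distribution on $p$ variables can be represented by as many as $p!$ directed acyclic graphs (DAGs), all with the same likelihood. Aragam and Zhou (2015) showed that, for fixed $p$, a concave penalty tells them apart. Each representation has a consistent local maximizer of the penalized likelihood nearby, and those with more edges score worse. No faithfulness assumption is needed.

Their proof works inside the space of DAGs and obtains the rate and the support from two general theorems of Fan and Li (2001). To apply these, it shows that neighbouring DAGs share a topological sort, deduces local identifiability from lemmas on permuted Cholesky factors, and passes from there to the Fisher information. A uniform law of large numbers enters when the maximizers are compared.

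We instead view the likelihood as a smooth function of an arbitrary matrix $U$ with $\det U>0$, where $UU^T$ is the precision matrix. Its population gradient vanishes at every representation of the truth in *every* direction, including those that create cycles. The corner of the penalty at zero therefore makes any small new edge unprofitable, and we never have to ask which new edges are allowed. The resulting proof:

- Quotes no theorem on penalized likelihood;
- Needs no description of the space of DAGs near a point;
- Does not involve identifiability or Fisher information;
- Uses one probabilistic fact, the $n^{-1/2}$ rate of the sample covariance.

It also gives a stronger conclusion, since the estimators are locally optimal against cyclic graphs as well.

Sections 2 and 3 fix notation and rewrite the objective. Section 4 states the results and discusses the assumptions. The Appendix contains the whole proof.

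### 1.1 Related work

The ingredients of our argument are known, and our contribution is to combine them so that acyclicity drops out. The reparametrization is due to Städler et al. (2010) and was brought to DAGs by Aragam and Zhou. Ye et al. (2021) write the resulting loss with a log-determinant on triangular matrices. Ng et al. (2020) and Varando (2020) use the log-determinant likelihood to learn DAGs without a hard acyclicity constraint, and our loss is Varando's up to scaling.

Optimizing on the true support and then checking the other coordinates is a standard device in regression (Lv and Fan, 2009; Wainwright, 2009). The closest precedent is Theorem 1 of Fan and Lv (2011) for generalized linear models, whose projection argument we adapt. Our rate comes from a "basic inequality" of the kind used throughout Bühlmann and van de Geer (2011). The final edge count is Aragam and Zhou's idea.

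Other consistency results concern different estimators. Van de Geer and Bühlmann (2013) treat the $\ell_0$ penalty, and Aragam et al. (2015) treat penalized least squares, both in high dimensions. Deng et al. (2024) and Asiaee et al. (2026) study global optimizers for penalties that are constant beyond a threshold. For the general penalties considered here, the only earlier proof we know is the original one.

## 2. Preliminaries

### 2.1 Background and notation

Fix $p\ge1$. Let $X=[x_1|\cdots|x_p]$ be an $n\times p$ matrix with independent $\mathcal N(0,\Sigma_0)$ rows, where $\Sigma_0$ is positive definite. Put $\Theta_0=\Sigma_0^{-1}$ and $S=X^TX/n$. By the central limit theorem,

$$S=\Sigma_0+O_P(n^{-1/2}).\tag{1}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The support $\operatorname{supp}(A)$ is the set of positions of the nonzero entries of $A$.

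A *DAG* is a pair $(B,\Omega)$, where $B=(\beta_{ij})$ is the weighted adjacency matrix of an acyclic directed graph and $\Omega=\operatorname{diag}(\omega_1^2,\dots,\omega_p^2)$ with all $\omega_j>0$. Its precision matrix is

$$\Theta(B,\Omega)=(I-B)\Omega^{-1}(I-B)^T.$$

### 2.2 Permutations and equivalence

Let $\mathcal E_0$ be the set of DAGs with precision matrix $\Theta_0$. For each permutation $\pi$, Cholesky factorization gives exactly one member $(\tilde B_0(\pi),\tilde\Omega_0(\pi))$ of $\mathcal E_0$ whose adjacency matrix is strictly lower triangular when the variables are listed in the order $\pi$. Every DAG is triangular in some order, so these exhaust $\mathcal E_0$. Let $s_\pi$ be the number of edges of $\tilde B_0(\pi)$, and let $s^*=\min_\pi s_\pi$.

## 3. The Penalized Likelihood

### 3.1 Reparametrization

Let $p_\lambda$ be a penalty function, let $\lambda_n>0$, and abbreviate $q_n=p_{\lambda_n}$. With $\rho_j=1/\omega_j$ and $\varphi_{ij}=\beta_{ij}/\omega_j$, the objective of Aragam and Zhou is

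$$F(B,\Omega)=\sum_{j=1}^p\Big[n\log\rho_j-\frac12\Big\|\rho_jx_j-\sum_{i\ne j}\varphi_{ij}x_i\Big\|^2\Big]-n\sum_{i\ne j}q_n(|\varphi_{ij}|).$$

We encode a DAG by $U=(I-B)\Omega^{-1/2}$, which has diagonal entries $\rho_j$ and off-diagonal entries $-\varphi_{ij}$. DAGs correspond in this way to matrices with positive diagonal and acyclic off-diagonal support. The original parameters are smooth functions of $U$:

$$B=I-U\operatorname{diag}(U)^{-1},\qquad \Omega=\operatorname{diag}(U)^{-2},\qquad \Theta(B,\Omega)=UU^T.\tag{2}$$

For *every* real $p\times p$ matrix with $\det U>0$, define

$$L(U)=\tfrac12\operatorname{tr}(U^TSU)-\log\det U,\qquad Q(U)=L(U)+\sum_{i\ne j}q_n(|u_{ij}|).$$

For a DAG we have $\det U=\prod_ju_{jj}$, and hence $F=-nQ$. The advantage of this extension lies in its gradient,

$$\nabla L(U)=SU-U^{-T}=\big(S-(UU^T)^{-1}\big)U.\tag{3}$$

By (1), all $p^2$ entries of the gradient are $O_P(n^{-1/2})$ whenever $UU^T=\Theta_0+O_P(n^{-1/2})$.

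### 3.2 Conditions on the penalty

Let $T$ be the finite set of nonzero values $|\varphi_{ij}|$ that occur in members of $\mathcal E_0$. Writing $q_n'$ for the right derivative, put

$$a_n=\max_{t\in T}|q_n'(t)|,\quad b_n=\max_{t\in T}|q_n''(t)|,\quad c_n=\min_{t\in T}q_n(t),\quad \tau_n=\sup_{t\ge0}q_n(t).$$

The hypotheses of Aragam and Zhou are the following. Those on $a_n,b_n,c_n$ are void if $T$ is empty.

- **(A)** $q_n$ is nondecreasing and concave on $[0,\infty)$, and $q_n(0)=0$.
- **(B)** $\liminf_n\liminf_{t\downarrow0}q_n'(t)/\lambda_n>0$, $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$.
- **(C)** $a_n=O(n^{-1/2})$ and $b_n\to0$.
- **(D)** $c_n=\tau_n+O(n^{-1/2})$, $\limsup_n\tau_n<\infty$ and $n^{1/2}\tau_n\to\infty$.

In the argument of Fan and Li, on which the original proof rests, the condition $b_n\to0$ stands for the Taylor expansion

$$q_n(t+h_n)=q_n(t)+q_n'(t)h_n+o(1/n)\quad\text{whenever }h_n=O(n^{-1/2}),\tag{4}$$

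at each $t\in T$. We need this expansion at one point at most, namely

$$t_*=\inf\{t>0:q_n'(t)=O(n^{-1/2})\},$$

which depends only on the sequence of penalties.

**Convention.** If $t_*\in T$, the condition $b_n\to0$ is understood to include (4) at $t=t_*$.

If $t_*\notin T$, we make no use of $b_n$ at all. Section 4.3 shows that the convention holds automatically for the usual penalties, and that the theorem is false without it.

## 4. Asymptotic Theory

### 4.1 Existence of local maximizers

Condition (C) serves only to make the penalty nearly flat around the true weights, on a window wider than the sampling error.

**Lemma 1.** *Assume (A) and (C). There are a constant $M$ and a sequence $\delta_n\to0$ with $n^{1/2}\delta_n\to\infty$ such that, for all large $n$ and all $t\in T$, the function $q_n$ is $Mn^{-1/2}$-Lipschitz on $[t-\delta_n,\infty)$.*

We construct the estimator by minimizing $Q$ within this window while keeping the true graph fixed. Its support is then correct by construction, and it remains to prove the rate and local optimality.

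**Theorem 2.** *Assume (A)–(C), and let $U_0$ encode a member of $\mathcal E_0$. There is an estimator $\widehat U$, with positive diagonal and the same support as $U_0$, such that $\|\widehat U-U_0\|=O_P(n^{-1/2})$. With probability tending to one, $\widehat U$ is a local minimizer of $Q$ among all matrices with positive determinant.*

### 4.2 The main result

Adding (D) yields the theorem that concludes Section 4.3 of Aragam and Zhou (2015).

**Theorem 3.** *Assume (A)–(D). For every permutation $\pi$ there is an estimator $(\widehat B_\pi,\widehat\Omega_\pi)$ which, with probability tending to one, is a local maximizer of $F$ over all DAGs, and which satisfies*

1. $\|\widehat B_\pi-\tilde B_0(\pi)\|+\|\widehat\Omega_\pi-\tilde\Omega_0(\pi)\|=O_P(n^{-1/2})$,
2. $P\big(\operatorname{supp}(\widehat B_\pi)=\operatorname{supp}(\tilde B_0(\pi))\big)\to1$,
3. $\|\Theta(\widehat B_\pi,\widehat\Omega_\pi)-\Theta_0\|=O_P(n^{-1/2})$.

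*Let $\mathcal M_n$ be any collection of such estimators, one for each member of $\mathcal E_0$. Then*

$$P\big(F(\widehat B_\pi,\widehat\Omega_\pi)>F(\widehat B_{\pi'},\widehat\Omega_{\pi'})\text{ whenever }s_\pi<s_{\pi'}\big)\to1.\tag{5}$$

*In particular, let $(\widehat B^*,\widehat\Omega^*)$ be the estimator of the DAG with $s^*$ edges, or the highest-scoring such estimator if there are several. Then*

$$P\Big(F(\widehat B^*,\widehat\Omega^*)=\max_{(\widehat B,\widehat\Omega)\in\mathcal M_n}F(\widehat B,\widehat\Omega)\Big)\to1.\tag{6}$$

**Remark.** The proof does not use $\lambda_n\to0$ or the uniform bound on $\tau_n$. It uses normality only through (1), so it also covers centred i.i.d. data with finite fourth moments.

### 4.3 Discussion of the assumptions

Nothing in this subsection is needed for the proof. Its purpose is to compare Theorem 3 with the original wording.

The convention of Section 3.2 excludes none of the penalty families named by Aragam and Zhou. For the MCP (Zhang, 2010) and SCAD (Fan and Li, 2001), with any sequence of shape parameters, $q_n'$ is convex and nonincreasing on $[\lambda_n,\infty)$ with values in $[0,\lambda_n]$. Once $\lambda_n\le t/4$, it is therefore $(4\lambda_n/t)$-Lipschitz on $[t/2,\infty)$. So the remainder in (4) is $O(\lambda_n/n)=o(1/n)$. The same bound on the remainder holds for $q_n=\lambda_ng$, where $g$ is fixed and twice differentiable at $t$.

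For arbitrary penalties, however, the value of $q_n''$ at a single point does not control the remainder. Later work on regression accordingly imposes conditions on a neighbourhood (Fan and Peng, 2004; Fan and Lv, 2011). Example 1 shows that such a condition is needed here.

In both examples below, $p=2$, $\lambda_n=n^{-1/4}$, and $\Sigma_0$ has unit variances and correlation $1/\sqrt2$. Then $\mathcal E_0$ consists of $1\to2$ and $2\to1$, each with weight $\varphi=1$, so $T=\{1\}$.

**Example 1 (the convention cannot be dropped).** For $n\ge3$, let $q_n$ be smooth and concave with $q_n(0)=0$, slope $\lambda_n$ on $[0,1-2/n]$, and slope $0$ on $[1-1/n,\infty)$. Then $a_n=b_n=0$ and $c_n=\tau_n\sim\lambda_n$. Thus (A)–(D) hold if the convention is ignored, and $t_*=1\in T$.

On the graph $1\to2$, the loss $L$ is strictly convex in $\theta=(\rho_1,\rho_2,\varphi)$. Its minimizer $\bar\theta$ has $\bar\varphi=S_{12}/\sqrt{S_{11}\det S}$. By the delta method, $n^{1/2}(\bar\varphi-1)$ has a nondegenerate centred normal limit, so $P(\bar\varphi>1-2/n)\to1/2$.

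Suppose a local maximizer of $F$ satisfied conclusion 1 for this DAG. With probability tending to one its graph is $1\to2$, its weight $\hat\varphi$ is positive, and its parameter $\hat\theta$ satisfies

$$\nabla_\theta L(\hat\theta)=(0,0,-q_n'(\hat\varphi)).$$

By (3), $q_n'(\hat\varphi)=O_P(n^{-1/2})$, which forces $\hat\varphi>1-2/n$ with probability tending to one. On the other hand, unless $\hat\theta=\bar\theta$, strict convexity gives

$$0<\langle\nabla_\theta L(\hat\theta),\hat\theta-\bar\theta\rangle=q_n'(\hat\varphi)(\bar\varphi-\hat\varphi).$$

In either case $\bar\varphi\ge\hat\varphi$. Hence $P(\bar\varphi>1-2/n)\to1$, a contradiction.

The second point concerns ties. Aragam and Zhou note that the sparsest DAG need not be unique, and the comparison their proof makes is (5). Their notation for (6) nevertheless lets the star denote any sparsest DAG. In general, no choice made in advance will work.

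**Example 2 (ties must be settled by the data).** Let $q_n(t)=\lambda_n\min(t,\tfrac12)+\lambda_n^2\min(t,2)$. Conditions (A)–(D) hold, and $t_*=\tfrac12\notin T$. On the graph $i\to j$, put $x=\sqrt{S_{ii}}\,\varphi$, $y=\sqrt{S_{ii}}\,\rho_i$ and $z=\sqrt{S_{jj}}\,\rho_j$. If $r$ is the sample correlation, then for $\tfrac12<\varphi<2$,

$$Q=\tfrac12\log(S_{11}S_{22})+\tfrac12\lambda_n+\tfrac12(x^2+y^2+z^2-2rxz)-\log(yz)+\frac{\lambda_n^2\,x}{\sqrt{S_{ii}}}.$$

The right side is convex on $\{y,z>0\}$. With probability tending to one, a consistent local minimizer therefore attains its global minimum, and has $x>0$. Only the last term depends on the orientation, so the graph whose parent has the larger sample variance wins strictly. By symmetry, each of the two sparsest DAGs loses with probability tending to $1/2$.

**Remark.** In the principal application, (6) does hold for every sparsest DAG. Take the MCP with shape parameters $\gamma_n$ such that $\limsup_n\lambda_n\gamma_n<\min T$. For large $n$ the penalty equals $\tau_n$ on a fixed neighbourhood of $T$, and $L$ is convex on each fixed acyclic graph. So, with probability tending to one, each estimator in Theorem 3 is the maximum likelihood estimator for its graph, with penalty exactly $s_\pi\tau_n$. If the sparsest graphs are Markov equivalent, they define the same Gaussian model and their scores are equal.

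## 5. Conclusion

Once the Gaussian likelihood is extended to all square factors of the precision matrix with positive determinant, the local theory of concave penalized DAG estimation is elementary. Acyclicity makes the loss convex on a fixed graph, and the corner of the penalty excludes every other edge. Like the original theorem, our result is for fixed $p$ and compares only the maximizers in $\mathcal M_n$. It makes no claim about the global maximizer of $F$.

## Appendix

Throughout, $n$ is sufficiently large.

### A.1 Proof of Lemma 1

If $T$ is empty, take $\delta_n=n^{-1/4}$. Otherwise let $m=\min T$. Since $q_n'$ is nonnegative and nonincreasing, it suffices to arrange that $q_n'(m-\delta_n)=O(n^{-1/2})$. The bound on $a_n$ gives $m\ge t_*$. If $m>t_*$, then $\delta_n=n^{-1/4}$ works by the definition of $t_*$.

If $m=t_*$, put $h=n^{-1/2}$. For each fixed integer $k\ge0$, concavity and (4) give

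$$q_n'(m-kh)\le\frac{q_n(m-kh)-q_n(m-(k+1)h)}{h}=q_n'(m)+o(h).$$

Hence the largest integer $k_n\le n^{1/4}$ with $q_n'(m-k_nh)\le a_n+h$ tends to infinity. Take $\delta_n=k_nh$. ∎

### A.2 Proof of Theorem 2

Let

$$K=\{U:\operatorname{supp}(U)\subseteq\operatorname{supp}(U_0),\ \|U-U_0\|\le\delta_n\}.$$

Since $\delta_n\to0$, every member of $K$ has the same support and signs as $U_0$, and so is a DAG. The set $K$ is convex and compact, and $Q$ is continuous on it by Lemma 1. Let $\widehat U$ minimize $Q$ on $K$, taking the lexicographically first minimizer if there are several.

*The rate.* Put $H=\widehat U-U_0$, and let $\sigma_n$ be the least eigenvalue of $S$. On $K$ the function $-\log\det U=-\sum_j\log u_{jj}$ is convex, and the other term of $L$ is quadratic. Therefore

$$L(\widehat U)-L(U_0)\ge\langle\nabla L(U_0),H\rangle+\tfrac12\operatorname{tr}(H^TSH).$$

By Lemma 1, the penalties at $\widehat U$ and $U_0$ differ by at most $Mn^{-1/2}\sum_{i,j}|h_{ij}|\le pMn^{-1/2}\|H\|$. Thus

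$$0\ge Q(\widehat U)-Q(U_0)\ge\tfrac12\sigma_n\|H\|^2-\big(\|\nabla L(U_0)\|+pMn^{-1/2}\big)\|H\|.$$

By (1) and (3), $\nabla L(U_0)=O_P(n^{-1/2})$, and $\sigma_n$ converges in probability to a positive constant. Hence $\|H\|=O_P(n^{-1/2})$.

*Local optimality.* By (A) and (B), there are a constant $\kappa>0$ and numbers $\eta_n>0$ such that

$$q_n(t)\ge t\,q_n'(t)\ge\kappa\lambda_nt\qquad(0<t\le\eta_n).\tag{7}$$

The rate just proved and (3) give $\nabla L(\widehat U)=O_P(n^{-1/2})$. Since $n^{1/2}\delta_n\to\infty$ and $n^{1/2}\lambda_n\to\infty$, with probability tending to one we have

$$\|H\|<\delta_n\qquad\text{and}\qquad\|\nabla L(\widehat U)\|<\kappa\lambda_n.$$

On this event, use continuity to choose a ball $N\subset\mathbb R^{p\times p}$ centred at $\widehat U$, of radius less than $\min(\eta_n,\delta_n-\|H\|)$, on which $\det U>0$ and $\|\nabla L(U)\|\le\kappa\lambda_n$.

Given $U\in N$, write $U=V+W$, where $V$ keeps the entries in $\operatorname{supp}(U_0)$ and $W$ keeps the rest. The matrix $W$ has zero diagonal. Since $\|U-\widehat U\|^2=\|V-\widehat U\|^2+\|W\|^2$, we have $V\in N\cap K$ and $|w_{ij}|\le\eta_n$. The mean value theorem on $N$, together with (7), yields

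$$Q(U)-Q(V)=L(U)-L(V)+\sum_{i\ne j}q_n(|w_{ij}|)\ge-\kappa\lambda_n\|W\|+\kappa\lambda_n\sum_{i\ne j}|w_{ij}|\ge0.$$

As $V\in K$, we conclude that $Q(U)\ge Q(V)\ge Q(\widehat U)$ for every $U\in N$. ∎

### A.3 Proof of Theorem 3

Apply Theorem 2 to each member of $\mathcal E_0$. A DAG that locally minimizes $Q$ among all matrices locally maximizes $F=-nQ$ among DAGs. Conclusions 1–3 follow because the maps in (2) are smooth, and $B$ has the same off-diagonal support as $U$.

Now let $\widehat U_\pi$ encode any estimator with properties 1–3, and put $\widehat\Theta_\pi=\widehat U_\pi\widehat U_\pi^T$. By (1) and property 3,

$$L(\widehat U_\pi)=\tfrac12\operatorname{tr}(S\widehat\Theta_\pi)-\tfrac12\log\det\widehat\Theta_\pi=L_0+O_P(n^{-1/2}),$$

where $L_0=\tfrac12(p+\log\det\Sigma_0)$ does not depend on $\pi$.

By properties 1 and 2, with probability tending to one $\widehat U_\pi$ has the $s_\pi$ true edges, each with weight within $\delta_n$ of its true value. By Lemma 1, each edge then has penalty between $c_n-Mn^{-1/2}\delta_n$ and $\tau_n$. So (D) gives

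$$Q(\widehat U_\pi)=L_0+s_\pi\tau_n+O_P(n^{-1/2}).$$

If $s_\pi<s_{\pi'}$, then $Q(\widehat U_{\pi'})-Q(\widehat U_\pi)\ge\tau_n+O_P(n^{-1/2})$. This is positive with probability tending to one, because $n^{1/2}\tau_n\to\infty$. There are finitely many pairs $(\pi,\pi')$, so (5) holds, and (6) follows. ∎
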